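\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\hcat}{\operatorname{hcat}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{The Cost of Continuity in Zonotopic Uncertainty Quantification\\ for Adaptive Safety-Critical Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zonotopic parameter estimator implemented as a Lipschitz differential equation produces a generator matrix that depends continuously on the data. We show that this property alone forces conservatism, whatever memory and computation are available. For $p$ unknown parameters, we consider history stacks of $p^2$ samples recorded along $p$ independent directions, so that the exact feasible set is a zonotope with $p$ generators. For every $q\geq p$ we determine, up to universal constants, the least worst-case factor by which a continuous estimator with $q$ generators overstates the width of this set. For $q=p$ the factor lies between $(p+1)/2$ and $p$, and it equals $p$ when a Hadamard matrix of order $p$ exists. It is of order $p/\sqrt q$ for $2p\leq q\leq p^2$, and it equals one precisely when $q\geq p(p+1)/2$. The lower bounds need only disturbance-free data whose feasible set is a cube. They carry over to continuous zonotope order reduction and to the margins of control barrier functions built on such estimators.
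\end{abstract}

\section{Introduction}
A controller that keeps an uncertain system safe must guard against every model it has not yet ruled out. With control barrier functions (CBFs) \cite{Ames} and their adaptive versions \cite{Taylor,Lopez}, this protection appears as a margin in the safety constraint. An overestimate of the uncertainty is paid for in control effort, so it matters how tight a guaranteed estimate can be.

Set membership identification supplies such estimates by enclosing the parameters consistent with the data in a simple set, often a parallelotope \cite{Vicino} or a zonotope \cite{Bravo}. Cohen, Mann, Leahy, and Belta \cite{Cohen} obtained an enclosure without any online optimization. They run continuous-time recursive least squares (RLS) on a history stack \cite{Chowdhary} and show that, with suitable tuning, the $p\times p$ covariance matrix generates a zonotope containing the $p$ true parameters. The generator matrix is then a state of the closed-loop differential equation. The enclosure can be loose, which raises the question of how much a better update law, or a few more generators, could gain.

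Convex geometry suggests that much could be gained. Every symmetric convex body in $\R^p$ is within a factor $O(p^{5/6})$ of a parallelotope \cite{Giannopoulos}. Every zonotope is within a factor $1+\varepsilon$ of one with $O(p/\varepsilon^2)$ generators, by a recent theorem of Reis and Rothvoss \cite{Reis} that improves on \cite{Talagrand}, and there are many practical order reduction methods \cite{Girard,Kopetzki,Razer}. These results, however, treat one set at a time. A differential equation must choose its generators continuously across all data.

We determine the cost of this requirement on stacks of $p^2$ samples recorded along $p$ directions, where a discontinuous rule is exact with $p$ generators (Sec.~\ref{sec:prelim}). With $q=p+k$ generators, $1\leq k\leq p^2$, the least worst-case conservatism of a continuous estimator on these stacks is of order
\begin{equation*}
p\,\min\Big\{1,\sqrt{\ln(eq/k)/k}\Big\}.
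\end{equation*}
It is exactly $p$ for $q=p$ in Hadamard dimensions, and exact estimation becomes possible at $q=p(p+1)/2$. We prove the lower bounds first (Sec.~\ref{sec:lower}) and then construct matching estimators (Sec.~\ref{sec:upper}). The bounds limit every continuous redesign of the update law in \cite{Cohen}, as well as the CBF margins derived from it (Sec.~\ref{sec:cbf}).

Topological obstructions to continuous solutions are familiar in feedback stabilization \cite{Bhat}, numerical algorithms \cite{Smale}, and canonicalization in machine learning \cite{Dym}. Closest to our setting, Weber and Wojciechowski \cite{Weber} used the topology of the real flag manifold to count Auerbach bases. We use the same manifold through a Borsuk--Ulam theorem from \cite{Fadell,Chan}, together with a thresholding device from the theory of nonlinear widths \cite{Stesin}. We know of no earlier quantitative lower bound for continuous zonotopic estimation or order reduction.

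\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textit{Notation}: Throughout, $q\geq p\geq2$ and $N=p(p+1)/2$. We write $\hcat$ for horizontal concatenation, $\Pi_V$ for the orthogonal projection onto $V$, and $O(p)$ for the orthogonal group. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. The \emph{polar factor} of an invertible $A$ is $A(A\T A)^{-1/2}$. The letters $c,C$ denote positive universal constants. We set $\rho(n,0)=1$ and
\begin{equation*}
\rho(n,k)=\min\Big\{1,\sqrt{\ln(en/k)/k}\Big\},\quad 1\leq k<n.
\end{equation*}

The zonotope with center $\hat\theta$ and generator matrix $G\in\R^{p\times q}$ is $\Z(\hat\theta,G)=\hat\theta+G[-1,1]^q$. For a compact convex set $S$, let $\rad_\ell(S)$ be half the length of the interval $\ell\T S$. Then
\begin{equation*}
\rad_\ell(\Z(\hat\theta,G))=\|G\T\ell\|_1 .
\end{equation*}

A \emph{history stack} is a pair $(\Phi,Y)\in\R^{M\times p}\times\R^M$ of recorded regressors and outputs, with $Y=\Phi\theta+W$ and $\|W\|_\infty\leq1$. Its \emph{feasible set} is
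\begin{equation*}
\Pc=\{\theta\in\R^p:\|Y-\Phi\theta\|_\infty\leq1\}.
\end{equation*}
We call the stack \emph{admissible} if $\|Y-\Phi\theta\|_\infty<1$ for some $\theta$ and $\Phi$ has full column rank. The latter is the finite excitation condition of \cite{Cohen}.

\begin{definition}
A \emph{$q$-generator estimator} on a class of admissible stacks is a map $(\Phi,Y)\mapsto(\hat\theta,G)\in\R^p\times\R^{p\times q}$ with $\Pc\subseteq\Z(\hat\theta,G)$. Its \emph{conservatism} is the supremum of $\|G\T\ell\|_1/\rad_\ell(\Pc)$ over the class and over $\ell\neq0$.
\end{definition}

To separate the cost of continuity from the cost of using zonotopes, we work with stacks whose feasible set is already a zonotope.

\begin{definition}
An admissible stack is \emph{aligned} if $M=p^2$ and the $p$ consecutive $p\times p$ blocks $\Phi_1,\dots,\Phi_p$ of $\Phi$ have rank one. We denote by $\kappa(p,q)$ the infimum of the conservatism over all continuous $q$-generator estimators on aligned stacks.
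\end{definition}

An aligned stack records $p$ experiments, in each of which the regressor keeps its direction and varies in amplitude. Write $\Phi_i=z_iu_i\T$ with $\|u_i\|_2=1$, and let $U$ be the invertible matrix with rows $u_i\T$. Block $i$ confines $u_i\T\theta$ to an interval $[\mu_i-\lambda_i,\mu_i+\lambda_i]$. Hence
\begin{equation}\label{eq:exact}
\Pc=\Z\big(U^{-1}\mu,\hcat(g_1,\dots,g_p)\big),\quad g_i=\lambda_iU^{-1}e_i .
\end{equation}
Locally, $u_i$ can be chosen continuously. The endpoints of the interval are then continuous too, being the two points where the coercive convex function $\tau\mapsto\|Y_i-z_i\tau\|_\infty$, whose minimum is below one, crosses the level one. The only ambiguity in \eqref{eq:exact} is that $(u_i,g_i)$ may be replaced by $(-u_i,-g_i)$, which leaves the center unchanged. Any rule for choosing these signs gives an estimator with conservatism one, but no such rule is continuous.

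\section{Lower Bounds for Continuous Estimators}\label{sec:lower}
Our lower bounds come from a single family of stacks. For $U\in O(p)$ with rows $u_i\T$, let
\begin{equation}\label{eq:hard}
\Phi_i(U)=u_iu_i\T/\|u_i\|_\infty,\qquad Y=0.
\end{equation}
These data are generated by $\theta=0$ with no disturbance. Every regressor has norm at most one, $I\leq\Phi\T\Phi\leq pI$, and the feasible set is the cube $U\T[-1,1]^p$. Moreover, $\Phi(DU)=\Phi(U)$ for every sign matrix $D$. The next definition records what an estimator must do on this family.

\begin{definition}
A \emph{cube enclosure with factor $\kappa$} is a continuous map $G:O(p)\to\R^{p\times q}$ such that $G(DU)=G(U)$ for all sign matrices $D$, and $A(U)=UG(U)$ satisfies
\begin{equation}\label{eq:cube}
\|v\|_1\leq\|A(U)\T v\|_1\leq\kappa\|v\|_1,\quad\forall v\in\R^p .
\end{equation}
\end{definition}

The cube has half-width $\|v\|_1$ in the direction $\ell=U\T v$. A continuous estimator with conservatism $\kappa$ therefore restricts to a cube enclosure with factor $\kappa$. We write $a_i\T$ for the rows of $A$, and note that $\|a_i\|_1\leq\kappa$ and $A(DU)=DA(U)$. This symmetry lets us impose equations on $A$.

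\begin{lemma}[{\cite[Thm.~1.1]{Chan}}, implicit in \cite{Fadell}]\label{lem:bu}
Let $f_i:O(p)\to\R^{p-i}$, $i=1,\dots,p$, be continuous and satisfy $f_i(DU)=D_{ii}f_i(U)$ for all sign matrices $D$. Then $f_1,\dots,f_p$ have a common zero.
\end{lemma}

We choose equations that force a row to spread over many generators.

\begin{lemma}\label{lem:ties}
For $1\leq n\leq q$ there is an odd continuous map $T_n:\R^q\to\R^{n-1}$ such that, whenever $T_n(a)=0$, at least $n$ entries of $a$ have modulus $\|a\|_\infty$.
\end{lemma}
\begin{proof}
Let $\tau$ be the $n$th largest modulus of an entry of $a$, and put $b_j=\operatorname{sign}(a_j)\max\{|a_j|-\tau,0\}$. The vector $b$ is odd and continuous in $a$ and has at most $n-1$ nonzero entries. Set $T_n(a)=(\sum_jj^lb_j)_{l=0}^{n-2}$. Vandermonde matrices with distinct nodes are invertible, so $T_n(a)=0$ implies $b=0$, that is, $\tau=\|a\|_\infty$.
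\end{proof}

Our first main result has explicit constants.

\begin{theorem}\label{thm:explicit}
The factor of every cube enclosure satisfies
\begin{equation}\label{eq:explicit}
\kappa\geq\sqrt{\frac Nq}\qquad\text{and}\qquad\kappa\geq\frac{N}{q(1+\sqrt{q-p})}.
\end{equation}
If $q=p$ and a Hadamard matrix of order $p$ exists, then $\kappa\geq p$.
\end{theorem}
\begin{proof}
Let $n_i=p-i+1$, so that $\sum_in_i=N$. Apply Lemma~\ref{lem:bu} to $f_i(U)=T_{n_i}(a_i(U))$. At a common zero,
\begin{equation*}
\|a_i\|_\infty\leq\kappa/n_i,\qquad\|a_i\|_2^2\leq\|a_i\|_\infty\|a_i\|_1\leq\kappa^2/n_i .
\end{equation*}
Take $v_i=\pm n_i$ with independent uniform signs. By \eqref{eq:cube},
\begin{equation*}
N\leq\mathbb E\|A\T v\|_1\leq\Big(q\sum_in_i^2\|a_i\|_2^2\Big)^{1/2}\leq\kappa\sqrt{qN},
\end{equation*}
which is the first bound.

The range $E$ of $A\T$ has codimension $k=q-p$. The Kadec--Snobar theorem \cite[Sec.~III.B]{Wojtaszczyk} states that a $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Let $P$ be such a projection onto $E^\perp$ in $(\R^q,\|\cdot\|_\infty)$. Then $I-P\T$ projects onto $E$ and has induced $1$-norm at most $1+\sqrt k$. Define $B\in\R^{p\times q}$, with rows $b_i\T$, by $A\T B=I-P\T$. Then $BA\T=I$, and by \eqref{eq:cube} each column of $B$ has $1$-norm at most $1+\sqrt k$. Since $1=b_i\T a_i\leq\|b_i\|_1\kappa/n_i$, we obtain the second bound:
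\begin{equation*}
N\leq\kappa\sum_i\|b_i\|_1\leq\kappa q(1+\sqrt k).
\end{equation*}

Finally, let $q=p$ and let $H\in O(p)$ have entries $\pm p^{-1/2}$. Write $A=QS$, with $Q$ the polar factor and $S$ positive definite, so that $Q(DU)=DQ(U)$. Apply Lemma~\ref{lem:bu} anew, to $f_i=((QH\T)_{ij})_{j>i}$. At a common zero, $QH\T$ is triangular and orthogonal, hence a sign matrix. All entries of $Q$ thus have modulus $p^{-1/2}$. By \eqref{eq:cube}, the columns of $A^{-\top}=QS^{-1}$ have $1$-norm at most one. Therefore
\begin{equation*}
\begin{aligned}
\tr S&=\tr(Q\T A)\leq\kappa\sqrt p,\\
\tr S^{-1}&=\tr(Q\T A^{-\top})\leq\sqrt p .
\end{aligned}
\end{equation*}
As $\tr S\cdot\tr S^{-1}\geq p^2$, we conclude that $\kappa\geq p$.
\end{proof}

\begin{example}\label{ex:square}
Let $p=2$, $u_1=(\cos t,\sin t)$, and $u_2=(-\sin t,\cos t)$. The feasible set is a rotating square, and the stack \eqref{eq:hard} is the same at $t=0$ and $t=\pi$. An exact estimator with two generators must output $\pm u_1$ and $\pm u_2$. By continuity, the order and signs cannot change with $t$, so both generators come back reversed at $t=\pi$, a contradiction. Theorem~\ref{thm:explicit} shows that every continuous estimator with two generators at least doubles some width of some square.
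\end{example}

\begin{remark}
For the bound $\kappa\geq p$, a stack of $M=p$ samples suffices if the estimator also runs before excitation is reached. Suppose that, for $Y=0$, the matrix $G(\Phi)$ is continuous and invertible for all $\Phi\in\R^{p\times p}$. The polar factors of $UG(sU)$, $s\in[0,1]$, form a homotopy from a homeomorphism of $O(p)$ to the polar factor $Q(U)$ of $UG(U)$. By mod~2 degree, $Q$ is onto. Hence $Q(U)=H$ for some $U$, and the trace argument applies to the stack $\Phi=U$.
\end{remark}

When $q-p$ is small relative to $p$, Theorem~\ref{thm:explicit} misses a logarithmic factor. Recovering it takes two known results and a standard Gaussian estimate.

\begin{lemma}[\cite{Kashin,Garnaev}; see {\cite[Thm.~1.1]{Foucart}}]\label{lem:gg}
Let $1\leq k<n$. Every subspace of $\R^n$ of codimension at most $k$ contains some $z\neq0$ with $\|z\|_2\geq c\rho(n,k)\|z\|_1$. There is a subspace of codimension $k$ on which $\|z\|_2\leq C\rho(n,k)\|z\|_1$.
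\end{lemma}

\begin{lemma}[Restricted invertibility; {\cite[Thm.~2]{Spielman}} with $\epsilon=1/2$]\label{lem:ri}
If $\Pi$ is an orthogonal projection on $\R^q$ of rank at least $q/2$, there is a set $J$ of at least $\lfloor q/8\rfloor$ coordinates such that $\|\Pi z\|_2\geq\|z\|_2/3$ for all $z$ supported on $J$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
There is a universal $\eta\in(0,1)$ with the following property. Let $q\leq50m$, let $V\subseteq\R^q$ have dimension $6m$, and let $F$ be the range of a $q\times3m$ standard Gaussian matrix $\Xi$. With probability at least $1-2^{-90m}$, every nonzero $r\in F$ satisfies $\|\Pi_Vr\|_2>\eta\|r\|_2$.
\end{lemma}
\begin{proof}
We have $\Pr(\|\Xi\|_2>\sqrt q+\sqrt{3m}+\tau)\leq e^{-\tau^2/2}$ \cite{Davidson}, so $\|\Xi\|_2\leq21\sqrt m$ except with probability $2^{-91m}$. Fix an $\eta$-net of the unit sphere of $\R^{3m}$ with at most $(3/\eta)^{3m}$ points. If the norm bound holds and the conclusion fails, some net point $v$ has $\|\Pi_V\Xi v\|_2\leq42\eta\sqrt m$. A standard Gaussian $g\in\R^n$ satisfies $\Pr(\|g\|_2\leq\varepsilon\sqrt n)\leq(\sqrt e\,\varepsilon)^n$. The union over the net thus has probability at most $(3/\eta)^{3m}(29\eta)^{6m}$, which is below $2^{-91m}$ for small $\eta$.
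\end{proof}

\begin{theorem}\label{thm:log}
The factor of every cube enclosure satisfies $\kappa\geq c\,p\,\rho(q,q-p)$.
\end{theorem}
\begin{proof}
Let $k=q-p$ and $\rho=\rho(q,k)$, and let $c_0>0$ be a small universal constant. The case $k=0$ follows from \eqref{eq:explicit}. So does the case $k>c_0p$, where $\rho\leq C/\sqrt q$. Assume $1\leq k\leq c_0p$ and put $m=\lfloor p/48\rfloor$. For small $c_0$, the dimension $p$ is large, $k\leq m$, and $48m\leq q\leq50m$.

By Lemma~\ref{lem:gg} there is a universal $C_1$ such that, for $q/9\leq n\leq q$, each subspace of $\R^n$ of codimension at most $k$ contains a vector with $\|z\|_2=1$ and $\|z\|_1\leq\Lambda:=C_1/\rho$. Put $\delta=\eta/1300$ and $s=\lceil4\Lambda^2/\delta^2\rceil$. Let $\mathcal N$ be the set of averages of $s$ elements of $\{0,\pm\Lambda e_1,\dots,\pm\Lambda e_q\}$, with repetition allowed. Since $\rho^{-2}\leq k$, we have $s\leq(4C_1^2/\delta^2+1)k$. Hence, for small $c_0$,
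\begin{equation*}
|\mathcal N|\leq\tbinom{2q+s}{s}\leq2^m .
\end{equation*}

\emph{Step 1: choosing subspaces.} Call a matrix $X$ with columns $x_1,\dots,x_{24m}\in\mathcal N$ \emph{spread} if each $x_l$ has Euclidean norm at most $2$ and distance at least $1/4$ from the span of the earlier columns. There are at most $2^{24m^2}$ spread matrices.

Let $X_L$ consist of a set $L$ of $12m$ columns of a spread matrix. Its singular values have product at least $4^{-12m}$ and sum of squares at most $48m$. The largest $6m$ have product at most $8^{3m}$, so the others have geometric mean at least $4^{-2}8^{-1/2}>1/46$. If $V(X,L)$ is the span of the leading $6m$ left singular vectors, it follows that
\begin{equation}\label{eq:sing}
\|\Pi_{V(X,L)}r\|_2\leq46\|X_L\T r\|_2,\quad\forall r\in\R^q .
\end{equation}

Say that a subspace $F$ \emph{fails for $X$} if $\|\Pi_{V(X,L)}r\|_2\leq\eta\|r\|_2$ for some $L$ and some nonzero $r\in F$. Draw $F_1,\dots,F_m$ independently as in Lemma~\ref{lem:gauss}. Each fails for a given $X$ with probability at most $2^{24m-90m}$. The probability that at least $m/2$ of them fail for some common spread $X$ is at most $2^{24m^2}2^m2^{-33m^2}<1$. Fix subspaces of dimension $3m$ for which this does not happen.

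\emph{Step 2: choosing the cube.} Let $R=(AA\T)^{-1}A$, with rows $R_i\T$, and note that $R(DU)=DR(U)$. For $i\leq m$, let $f_i=(T_m(R_i),\Pi_{F_i^\perp}R_i)$. This map takes values in a space of dimension $q-2m-1\leq p-i$. With $f_i=0$ for $i>m$, Lemma~\ref{lem:bu} gives a common zero $U$, which we now fix. The vectors $r_i=R_i/\|R_i\|_\infty$, $i\leq m$, satisfy
\begin{equation*}
r_i\in F_i,\qquad\|r_i\|_\infty=1,\qquad\|r_i\|_2\geq\sqrt m .
\end{equation*}
From $R_i\T a_i=1$ we get $\|R_i\|_\infty\geq1/\kappa$. For $z=A\T v$ in the range $E$ of $A\T$ we have $Rz=v$, so \eqref{eq:cube} gives
\begin{equation}\label{eq:small}
\sum_{i\leq m}|r_i\T z|\leq\kappa\|z\|_1,\quad\forall z\in E.
\end{equation}

\emph{Step 3: building a spread matrix.} Suppose, for a contradiction, that $\kappa\Lambda\leq\delta m$. Given $x_1,\dots,x_{l-1}$ with $l\leq24m\leq q/2$, let $\Pi$ project onto their orthogonal complement. Take $J$ from Lemma~\ref{lem:ri}, so that $|J|\geq q/9$. Since $E$ has codimension $k$, some $z\in E$ supported on $J$ has $\|z\|_2=1$ and $\|z\|_1\leq\Lambda$. It also satisfies $\|\Pi z\|_2\geq1/3$.

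We round $z$ by Maurey's empirical method \cite{Pisier}. Let $x\in\mathcal N$ be the average of $s$ independent vectors, each equal to $\Lambda\operatorname{sign}(z_j)e_j$ with probability $|z_j|/\Lambda$ and to zero otherwise. Then $\mathbb Ex=z$, and both $\|x-z\|_2$ and each $r_i\T(x-z)$ have second moment at most $\Lambda^2/s\leq\delta^2/4$. Some outcome $x_l$ therefore satisfies
\begin{equation*}
\|x_l-z\|_2+\frac1m\sum_{i\leq m}|r_i\T(x_l-z)|\leq\delta .
\end{equation*}
As $\delta\leq1/12$, the resulting matrix $X$ is spread. By \eqref{eq:small}, $\sum_i|r_i\T x_l|\leq2\delta m$ for every $l$.

\emph{Step 4: the contradiction.} The mean of $|r_i\T x_l|$ over all $(i,l)$ is at most $2\delta$. By Markov's inequality, at least $m/2$ indices $i$ have mean at most $4\delta$ over $l$. For each such $i$ there is a set $L$ of $12m$ columns on which $|r_i\T x_l|\leq8\delta$. Then \eqref{eq:sing} gives
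\begin{equation*}
\|\Pi_{V(X,L)}r_i\|_2\leq46\cdot8\delta\sqrt{12m}\leq\eta\|r_i\|_2 .
\end{equation*}
So at least $m/2$ of the $F_i$ fail for $X$, contrary to Step~1. Hence $\kappa>\delta m/\Lambda\geq c\,p\,\rho$.
\end{proof}

Nothing in these proofs depends on the cube being described by measurements. It may equally be described by generators.

\begin{corollary}\label{cor:reduce}
Let $G_0\mapsto G\in\R^{p\times q}$ be a continuous map on the $p\times p^2$ matrices of rank $p$, with $\Z(0,G_0)\subseteq\Z(0,G)\subseteq\kappa\Z(0,G_0)$. Then $\kappa$ obeys the bounds of Theorems~\ref{thm:explicit} and~\ref{thm:log}. In particular, $q\geq p(p+1)/(2\kappa^2)$.
\end{corollary}
\begin{proof}
For $U\in O(p)$, let $G_0(U)$ be the horizontal concatenation of the matrices $u_iu_i\T/\|u_i\|_1$. It generates the cube $U\T[-1,1]^p$ and is unchanged when $U$ is replaced by $DU$. Its image is a cube enclosure with factor $\kappa$.
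\end{proof}

Thus order reduction within a fixed factor greater than one needs $\Omega(p^2)$ generators if it is continuous, although $O(p)$ suffice otherwise \cite{Reis}.

\section{Matching Continuous Estimators}\label{sec:upper}
We now construct estimators that are insensitive to the signs in \eqref{eq:exact}. Approximate ones use the matrices $g_ig_i\T$. The exact one distributes each $g_i$ over columns that no other $g_j$ is using, and relies on the following lemma. Let $\mathcal X_q$ be the set of $p\times q$ matrices whose rows have unit $1$-norm and pairwise disjoint supports.

\begin{lemma}\label{lem:equiv}
There is a continuous map $B:O(p)\to\mathcal X_N$ with $B(DU)=DB(U)$ for all sign matrices $D$.
\end{lemma}
\begin{proof}
Let $\mathcal X_q^j$ be the subcomplex of $\mathcal X_q$ in which columns $j+1,\dots,q$ are nonnegative. We show by induction on $j$ that it is $(q-p-1)$-connected for all $q\geq\max\{p,j\}$. For $q=p$ this only says that it is nonempty. For $j=0$ it is the $p$-fold deleted product of a simplex with $q$ vertices, which is $(q-p-1)$-connected by \cite{Barany}.

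Let $j\geq1$ and $q>p$. Column $j$ has at most one nonzero entry. Splitting according to its sign writes $\mathcal X_q^j$ as two copies of $\mathcal X_q^{j-1}$ meeting in a copy of $\mathcal X_{q-1}^{j-1}$. A union of two $n$-connected complexes with $(n-1)$-connected intersection is $n$-connected \cite[Sec.~10]{Bjorner}, which completes the induction.

Sign matrices act freely on $O(p)$, a compact manifold of dimension $N-p$. Lift a triangulation of the quotient, and define $B$ on one simplex of each orbit, in order of increasing dimension, extending by symmetry. Each extension from the boundary of a simplex exists because $\mathcal X_N$ is $(N-p-1)$-connected.
\end{proof}

For the approximate constructions we fix matrices $K_n\in\R^{p\times n}$, $n\geq p$, such that
\begin{equation}\label{eq:K}
\|\ell\|_2\leq\|K_n\T\ell\|_1\leq d_n\|\ell\|_2,\quad\forall\ell\in\R^p .
\end{equation}
We take $K_p=I$ and $d_p=\sqrt p$. For $n>p$, we let $K_n\T$ be a scaled isometry onto the subspace of codimension $n-p$ in Lemma~\ref{lem:gg}, which gives $d_n\leq C\sqrt n\,\rho(n,n-p)$. In particular, $d_{2p}\leq C$.

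\begin{theorem}\label{thm:main}
For all $q\geq p\geq2$, the optimal conservatism on aligned stacks satisfies
\begin{equation*}
c\leq\frac{\kappa(p,q)}{\max\{1,\,p\,\rho(q,q-p)\}}\leq C .
\end{equation*}
Moreover, $\kappa(p,q)=1$ if and only if $q\geq p(p+1)/2$. Finally, $(p+1)/2\leq\kappa(p,p)\leq p$, with $\kappa(p,p)=p$ if a Hadamard matrix of order $p$ exists.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:explicit} and~\ref{thm:log} and the trivial bound $\kappa\geq1$ give all the lower bounds. For the upper bounds we use the center in \eqref{eq:exact} and fill unused columns with zeros. It remains to find a continuous $G$ for which $\|G\T\ell\|_1$ lies between $\sum_i|g_i\T\ell|$ and the claimed multiple of this sum.

For $q\geq N$, let $G=\hcat(g_1,\dots,g_p)B(Q)$, where $Q$ is the polar factor of $U$ and $B$ comes from Lemma~\ref{lem:equiv}. Reversing $(u_i,g_i)$ reverses row $i$ of $B(Q)$ and leaves $G$ unchanged. So $G$ is well defined and continuous. The rows of $B(Q)$ have unit $1$-norm and disjoint supports, hence $\|G\T\ell\|_1=\sum_i|g_i\T\ell|$.

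For $q<N$, split $\{1,\dots,p\}$ into sets $I_1,\dots,I_t$ of size at most $b$, choose $n\geq p$ with $tn\leq q$, and let
\begin{equation*}
S_j=\Big(b\sum_{i\in I_j}g_ig_i\T\Big)^{1/2},\quad G=\hcat(S_1K_n,\dots,S_tK_n).
\end{equation*}
The positive semidefinite square root is continuous, so $G$ is too. Comparing the $1$-norm and the $2$-norm on $I_j$ gives
\begin{equation*}
\sum_{i\in I_j}|g_i\T\ell|\leq\|S_j\ell\|_2\leq\sqrt b\sum_{i\in I_j}|g_i\T\ell| .
\end{equation*}
By \eqref{eq:K}, this is an estimator with conservatism at most $d_n\sqrt b$.

For $q<2p$, take $t=1$, $b=p$, and $n=q$. The bound is $p$ when $q=p$, and at most $Cp\rho(q,q-p)$ otherwise. For $2p\leq q<N$, take $n=2p$, $t=\lfloor q/(2p)\rfloor$, and $b=\lceil p/t\rceil\leq8p^2/q$. The bound is then $Cp/\sqrt q\leq Cp\rho(q,q-p)$.
\end{proof}

\begin{example}
For the square in Example~\ref{ex:square}, $N=3$, and the exact estimator is explicit. Let $G=u_1b_1\T+u_2b_2\T$ with $b_1,b_2\in\R^3$. As $t$ runs from $0$ to $\pi$, move $(b_1,b_2)$ linearly through
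\begin{equation*}
(e_1,e_2),\ (e_3,e_2),\ (-e_1,e_2),\ (-e_1,e_3),\ (-e_1,-e_2).
\end{equation*}
Each side of the square is held in the spare column while its own column changes sign. The zonotope is exact throughout, and $G$ returns to its initial value.
\end{example}

The preceding estimators are defined on aligned stacks only. For $q\leq2p$, a variant of least squares achieves the same order on every admissible disturbance-free stack. Its weights are a regularized D-optimal design \cite{Kiefer}.

\begin{proposition}\label{prop:ls}
For every $M\geq p$ and $\varepsilon>0$, there is a continuous $q$-generator estimator on all admissible stacks of size $M$ with
\begin{equation*}
\|G\T\ell\|_1\leq d_q\sqrt{p+\varepsilon}\,\rad_\ell(\Pc_0),\quad\Pc_0=\{\theta:\|\Phi\theta\|_\infty\leq1\}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $\Omega=\operatorname{diag}(\omega)$ maximize $\ln\det(\Phi\T\Omega\Phi)+\frac\varepsilon M\sum_j\ln\omega_j$ over positive weights that sum to one. The objective has negative definite Hessian and tends to $-\infty$ at the boundary, so the maximizer is unique and continuous in $\Phi$. Put
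\begin{equation*}
\Gamma=(\Phi\T\Omega\Phi)^{-1},\quad\hat\theta=\Gamma\Phi\T\Omega Y,\quad G=\Gamma^{1/2}K_q .
\end{equation*}
Let $\phi_j\T$ be the rows of $\Phi$. By stationarity, $\phi_j\T\Gamma\phi_j+\varepsilon/(M\omega_j)$ does not depend on $j$, and averaging with the weights $\omega_j$ shows that it equals $p+\varepsilon$. The ellipsoid $\mathcal E=\{v:v\T\Gamma^{-1}v\leq1\}$ therefore lies in $\sqrt{p+\varepsilon}\,\Pc_0$. For $\theta\in\Pc$, orthogonality of the least squares residual gives
\begin{equation*}
(\theta-\hat\theta)\T\Gamma^{-1}(\theta-\hat\theta)\leq\sum_j\omega_j(Y_j-\phi_j\T\theta)^2\leq1 .
\end{equation*}
Thus $\Pc\subseteq\hat\theta+\mathcal E$, and \eqref{eq:K} gives $\mathcal E\subseteq\Z(0,G)\subseteq d_q\mathcal E$.
\end{proof}

Without disturbances, $\Pc$ is a translate of $\Pc_0$. For $q=p$ the bound tends to $p$ as $\varepsilon\to0$. In Hadamard dimensions, reweighted least squares with generator matrix $\Gamma^{1/2}$ therefore comes arbitrarily close to the best continuous $p$-generator estimator on disturbance-free stacks of size $p^2$.

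\section{Consequences for Safety-Critical Control}\label{sec:cbf}
We return to recursive estimators, of the form
\begin{equation}\label{eq:ode}
\dot\xi=\Psi(\xi,\Phi(t),Y(t),t),\quad\xi(0)=\xi_0,\quad(\hat\theta,G)=\chi(\xi),
\end{equation}
where $\xi$ has any finite dimension, $G\in\R^{p\times q}$, the maps $\Psi$ and $\chi$ are continuous, and $\Psi$ is locally Lipschitz in $\xi$. The stack starts at zero, and its $p^2$ rows are written at prescribed times. This includes the RLS scheme of \cite{Cohen} with the periodic sampling used in its examples.

Fix a time $T$ after the stack is full. Call \eqref{eq:ode} \emph{sound} if, for all regressors \eqref{eq:hard}, all $\|\theta\|_2\leq\sqrt p$, and all $\|W\|_\infty\leq1$, the solution exists on $[0,T]$ and $\theta\in\Z(\hat\theta(T),G(T))$.

Consider the scalar plant $\dot x=\ell\T\theta+u$ with barrier function $h(x)=1-x^2$. For an extended class $\mathcal K_\infty$ function $\alpha$, the robust adaptive CBF constraint of \cite{Cohen} reads
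\begin{equation}\label{eq:cbf}
-2x(\ell\T\hat\theta+u)\geq-\alpha(h(x))+2|x|\,\|G\T\ell\|_1 .
\end{equation}

\begin{theorem}
Let \eqref{eq:ode} be sound, and let $\underline\kappa$ be the largest applicable lower bound in Theorems~\ref{thm:explicit} and~\ref{thm:log}. There are a stack \eqref{eq:hard} and a unit vector $\ell$ with the following two properties. The feedback $u=-x$, which has $|u|\leq1$ on $[-1,1]$, keeps $[-1,1]$ invariant for every $\theta\in\Pc$. Yet at time $T$, at one of the points $x=\pm1$, every input satisfying \eqref{eq:cbf} has $|u|\geq\underline\kappa$.
\end{theorem}
\begin{proof}
Solutions of \eqref{eq:ode} depend continuously on parameters on each interval between sampling times. So $G(T)$ is a continuous function of $\Phi(U)$ when $Y=0$. Every $\theta$ in the cube $\Pc$ has $\|\theta\|_2\leq\sqrt p$ and produces $Y=0$ under the allowed disturbance $W=-\Phi\theta$. Soundness thus gives $\Pc\subseteq\Z(\hat\theta(T),G(T))$.

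It follows that $U\mapsto G(T)$ is a cube enclosure with factor $\max_{U,i}\|G(T)\T u_i\|_1$, which must be at least $\underline\kappa$. Choose a maximizing pair and set $\ell=u_i$. Then $|\ell\T\theta|\leq1$ on $\Pc$, so $u=-x$ yields $\dot h\geq2x^2-2|x|\geq-h$. At $x=\pm1$, however, \eqref{eq:cbf} requires $\mp u\geq\pm\ell\T\hat\theta+\|G\T\ell\|_1$. For one of the two signs the right side is at least $\underline\kappa$.
\end{proof}

\begin{example}
With $p=16$ parameters and a square generator matrix, every sound estimator \eqref{eq:ode} can be made to demand $16$ times an input bound that suffices for safety. By \eqref{eq:explicit}, lowering this ratio to $2$ takes at least $34$ generators, and lowering it to $1$ takes at least $136$. These figures do not depend on the gains, the dimension of $\xi$, or the time $T$.
\end{example}

\section{Discussion and Conclusions}
Continuity of the generator matrix is what lets a zonotopic estimate be part of a closed-loop differential equation. We determined its cost on aligned stacks, up to universal constants, for every number of generators.

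The bounds have definite limits. They are worst-case statements about prescribed regressors, and we do not claim that the bad cubes are typical or arise in a given closed loop. They also concern the generator representation: the matrices $g_ig_i\T$ and the center describe the same feasible sets exactly and continuously. Data-dependent switching, as in the recording rule of \cite{Chowdhary}, falls outside \eqref{eq:ode}. A few overlapping modes are nevertheless no cure. If $t$ continuous $q$-generator estimators with conservatism $\kappa$ have open domains covering the aligned stacks, then their Minkowski combination under a partition of unity is continuous and has $tq$ generators, so $\kappa\geq\kappa(p,tq)$.

For $p\ll q\ll p^2$, we do not know whether the order $p/\sqrt q$ is attainable on all stacks whose feasible set is a parallelotope, when the grouping of the samples by direction is not given. We also leave open whether $O(p^2)$ generators suffice for continuous constant-factor reduction of arbitrary zonotopes.

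\end{document}
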